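# On the Gap of Linear Relaxations for Ordered Location Problems with Random Planar Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic gap of the standard linear relaxation of the discrete ordered median problem, with nonnegative non-increasing weights, on random instances in the Euclidean plane. The $m$ points are sampled independently from a density that is almost everywhere continuous and bounded between positive constants on a finite union of convex bodies. The number of centers satisfies $p\to\infty$ and $p\log m=o(m)$. In this regime the limiting gap is given by a variational formula and lies between about $0.28\%$ and $39.4\%$, so no weight vector is recovered. The $p$-center attains the upper value for every such density. Blanco, Laborda and Martínez-Antón conjectured that the relaxation tightens as the weights approach the median. Read as monotonicity of the limiting gap, this is true for centdian problems and false for $k$-sum problems, whose gap can swing between nearly the two extremes any number of times. Uniform demand is the worst case for the $k$-sum and the best case for the centdian. Finally, valid inequalities in the location–allocation variables improve the bound by a limiting factor below $1.003$. For the $k$-sum with $k/m\to\alpha\in(0,1)$, branch-and-cut in these variables needs $2^{\Omega(p)}$ leaves to gain any further constant factor.

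## 1. Introduction

Exact methods for mixed-integer programs rely on bounds from convex relaxations. In the best case the linear programming (LP) relaxation has an integral optimum, and the problem is said to be *recovered*. When recovery fails, it remains to know how large the gap is and how much cutting and branching it takes to close it.

In location science, both questions depend on how the distances from users to facilities are aggregated. The discrete ordered median problem (DOMP) sorts these distances and weights them by rank. It includes the $p$-median (total distance), the $p$-center (largest distance), the $k$-sum (total of the $k$ largest distances) and the centdian (a combination of the first two).

Blanco, Laborda and Martínez-Antón [3] studied recovery for the standard relaxation of the DOMP. They proved that it fails, on points with distinct pairwise distances, when the first weight exceeds the sum of the others. They conjectured that the relaxation is tighter the closer the problem is to the $p$-median. Their experiments suggest that clustered data give smaller gaps and that search trees grow exponentially with the gap, and they ask for valid inequalities that strengthen the formulation.

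We examine how far these conclusions extend when the demand is random and planar and the number of centers is large, but small compared with the number of points. There the gap can be computed for all weights at once. Its main source is that the relaxation sorts the users' *average* distances. Averaging over translates of a honeycomb of facilities gives nearby users the same distance, although in each single translate some of them are far from every facility.

## 2. Related Literature

Probabilistic analyses of planar location have concentrated on the two extreme objectives. For uniform demand, Papadimitriou [15] and Zemel [18] showed that honeycomb solutions are asymptotically optimal, for the $p$-median and, in [18], also for the $p$-center. Ahn, Cooper, Cornuéjols and Frieze [1] showed that the $p$-median relaxation then has a gap of about $0.284\%$. They also gave lower bounds for branch-and-bound with that relaxation. Their paper is the closest to ours, and our disc-shaped primal and dual LP solutions adapt their approach. Recovery of the $p$-median with one center per cluster, a different regime, is studied in [2, 7].

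For ordered objectives, the relaxation comes from the formulations in [4, 14], which have the same LP value [13]. Chakrabarty and Swamy [6] observed that its worst-case ratio for the $k$-sum is $\Omega(k)$. We know of no earlier determination of the gap on random instances for weights other than the median.

Our formula for the integer optimum belongs to high-resolution quantization theory [11]. From that theory we borrow the use of a local density of centers and the device of separating squares by extra boundary points. Dereich and Vormoor [8] obtained a variational formula of this type for Orlicz norms; see also [5]. The geometric input is the moment theorem of Fejes Tóth [10, 12].

Bounding the size of a search tree by averaging the integer solutions in a leaf is a known method; see Dey and Shah [9]. We combine it with an entropy inequality familiar from Raz's work on parallel repetition [16].

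### Contribution and Organization

All results concern the Euclidean plane, nonnegative non-increasing weights, a fixed admissible density (Definition 2), and $p\to\infty$ with $p\log m=o(m)$. Section 3 describes this model.

Section 4 gives the limiting gap for all weights (Theorem 6). It then shows that valid inequalities in the location–allocation variables remove only the gap already present in the $p$-median, and that improving on this can require exponentially many leaves (Theorem 8).

Section 5 treats the conjecture of [3]. That conjecture is informal, and we read it as monotonicity of the limiting gap. It holds for uniform demand and for centdians (Theorem 9), and it fails for $k$-sums (Theorem 10). Section 6 finds the worst density for each choice of weights (Theorem 11), and Section 7 concludes.

## 3. The Discrete Ordered Median Problem

Let $P=\{a_1,\dots,a_m\}\subset\mathbb R^2$ and $d_{ij}=|a_i-a_j|$. The weights satisfy $\lambda_1\ge\dots\ge\lambda_m\ge0$ and are normalized by $\sum_r\lambda_r=1$. For $x\in\mathbb R^m_+$ with sorted entries $x_{(1)}\ge\dots\ge x_{(m)}$, put $\mathrm{OM}_\lambda(x)=\sum_r\lambda_rx_{(r)}$. For $Q\subseteq P$, put $d(Q)=(\operatorname{dist}(a_i,Q))_{i\le m}$. The optimal value of the DOMP is
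$$\mathrm{IP}=\min_{Q\subseteq P,\ |Q|=p}\mathrm{OM}_\lambda(d(Q)).$$
After its auxiliary sorting variables are minimized out, the relaxation studied in [3] reads
$$\mathrm{LP}=\min_{(y,z)\in\mathcal P}\mathrm{OM}_\lambda\Big(\big(\textstyle\sum_jd_{ij}z_{ij}\big)_{i\le m}\Big),\tag{1}$$
where $\mathcal P$ is defined by $\sum_jz_{ij}=1$, $0\le z_{ij}\le y_j\le1$ and $\sum_jy_j=p$. We write $\mathrm{GAP}=1-\mathrm{LP}/\mathrm{IP}$.

**Definition 1 (Branch-and-Cut Tree).** Identify each $p$-set $Q$ with the point of $\mathcal P$ that opens $Q$ and allocates each user to a closest center, with ties broken by a fixed rule. A *tree* has convex subsets of $\mathcal P$ as nodes. The root contains every $Q$, and each $Q$ in an inner node belongs to one of its children. The tree *certifies* the infimum of the objective of (1) over the union of its leaves.

This allows arbitrary disjunctions in $(y,z)$, all inequalities in $(y,z)$ valid for the integer points of a node, and closest-assignment constraints. Pruned nodes count as leaves. It does not allow cutting or branching on the auxiliary sorting variables.

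Let $\mathrm B_S$ be the maximum, over partitions of the $p$-sets into at most $S$ classes $\mathcal Q$, of
$$\min_{\mathcal Q}\ \min\big\{\mathrm{OM}_\lambda(x):x\in\operatorname{conv}\{d(Q):Q\in\mathcal Q\}\big\}.$$
Grouping the sets $Q$ by leaf shows that a tree with $S$ leaves certifies at most $\mathrm B_S$. We have $\mathrm{LP}\le\mathrm B_1\le\mathrm B_S\le\mathrm{IP}$, and $\mathrm B_1$ is the bound obtained by adding all the above inequalities at the root.

To compare weights of different lengths we use upper-tail means [14, 17]. For a bounded random variable $Z\ge0$, put $T_0(Z)=\operatorname{ess\,sup}Z$ and, for $0<\alpha\le1$,
$$T_\alpha(Z)=\frac1\alpha\max_{\substack{0\le W\le1\\ \mathbb EW=\alpha}}\mathbb E[ZW]=\min_{t\ge0}\Big\{t+\frac{\mathbb E(Z-t)_+}{\alpha}\Big\}=\frac1\alpha\int_0^\infty\min\{\alpha,\mathbb P(Z>t)\}\,dt.\tag{2}$$
For a probability measure $\nu$ on $[0,1]$, put $\|Z\|_\nu=\int T_\alpha(Z)\,d\nu(\alpha)$. We regard a vector $x\in\mathbb R_+^m$ as a random variable under the uniform law on its indices. Summation by parts, with $\lambda_{m+1}=0$, gives
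$$\mathrm{OM}_\lambda(x)=\|x\|_{\nu_\lambda},\qquad\nu_\lambda=\sum_{k=1}^mk(\lambda_k-\lambda_{k+1})\,\delta_{k/m}.$$

**Lemma 1.** *Let $Z,Z'\ge0$ be bounded and $\alpha\in[0,1]$.*

*(a) $T_\alpha$ is monotone and sublinear, and $T_\alpha(1)=1$. The map $\alpha\mapsto T_\alpha(Z)$ is continuous and non-increasing. For $\alpha>0$, $T_\alpha(Z)\le(\mathbb EZ^2/\alpha)^{1/2}$.*

*(b) $T_\alpha(\mathbb E[Z\mid\mathcal G])\le T_\alpha(Z)$ for every $\sigma$-field $\mathcal G$.*

*(c) If $\kappa\ge1$ and $\mathbb P(Z>t)\le\kappa\,\mathbb P(Z'>t)$ for all $t\ge0$, then $T_\alpha(Z)\le\kappa\,T_\alpha(Z')$.*

*Proof.* For $\alpha>0$, $T_\alpha(Z)$ is the average over $(0,\alpha)$ of the decreasing rearrangement of $Z$. This gives continuity and monotonicity in $\alpha$, also at $0$. The rest of (a) follows from the first formula in (2) and Cauchy–Schwarz. Part (b) follows from the second formula and Jensen's inequality, and (c) from the third. The case $\alpha=0$ follows by continuity. ∎

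**Definition 2 (Admissible Density).** Let $\Omega$ be a finite union of compact convex sets with nonempty interior. A probability density $f$ on $\Omega$ is *admissible* if it is continuous almost everywhere and $0<f_{\min}\le f\le f_{\max}<\infty$ on $\Omega$. It is *uniform* if it is constant on $\Omega$.

From now on $f$ is admissible, $\mu$ is its law, and $X,a_1,a_2,\dots$ are independent with law $\mu$. We assume that $p=p(m)\to\infty$ and $p\log m=o(m)$. For a function $g$ we write $g(P)=(g(a_i))_{i\le m}$, and $|A|$ denotes the area of a region $A$. Dyadic squares are half-open.

**Lemma 2.** *There is $C_0=C_0(f)$ such that, almost surely, the following hold for each $\eta>0$ and all large $m$.*

*(a) Every point of $\Omega$ is within $\eta/\sqrt p$ of $P$.*

*(b) For every 1-Lipschitz $g\ge0$ and every $\alpha$, we have $T_\alpha(g(P))\le(1+\eta)T_\alpha(g(X))+\eta/\sqrt p$. The same holds with $P$ and $X$ exchanged.*

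*(c) Every square of side $b\ge p^{-1/2}$ contains at most $C_0mb^2$ points of $P$.*

*(d) For each fixed dyadic grid and all large $m$, every square $K$ of the grid contains at most $(1+\eta)m\mu(K)$ points of $P$.*

*Proof.* Put $\delta=(\log m/(mp))^{1/4}$, so that $\delta\sqrt p\to0$ and $m\delta^2/\log m\to\infty$. Partition $\Omega$ into the Voronoi cells of a maximal $\delta$-separated subset. Each cell has diameter at most $2\delta$ and contains the intersection of $\Omega$ with an open disc of radius $\delta/2$ centered in $\Omega$. By convexity of the pieces of $\Omega$, its mass is at least a constant times $\delta^2$. In particular there are at most $m$ cells for large $m$.

By Chernoff's inequality and the Borel–Cantelli lemma, almost surely every cell $V$ contains $(1+o(1))m\mu(V)$ points, uniformly in $V$. This gives (a) and (c). For (b), replace $g$ by its infimum on each cell, which changes it by at most $2\delta$, and apply Lemma 1(c). Part (d) is the strong law of large numbers, together with the fact that null squares almost surely receive no points. ∎

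We work on this event of probability one, which does not depend on the weights. We consider any sequence of sizes $m\to\infty$ and weights $\lambda$, possibly depending on $P$, along which $\nu_\lambda$ converges weakly to some $\nu$. Every sequence of weights has such a subsequence. By Lemma 1(a),
$$\|Z\|_{\nu_\lambda}\to\|Z\|_\nu\quad\text{for each fixed bounded }Z\ge0.\tag{3}$$

## 4. The Asymptotic Gap in the DOMP

### 4.1. Scale Functions: The Limit Problem

Let $H$ be the distance from the center of a regular hexagon of unit area to a uniform random point in it, independent of everything else. Put $h(\alpha)=T_\alpha(H)$ and
$$h_0=h(0)=\Big(\frac{2}{3\sqrt3}\Big)^{1/2}\approx0.620403,\qquad h_1=h(1)=h_0\Big(\frac13+\frac{\ln3}{4}\Big)\approx0.377197.$$
The mean distance from the center in a disc of unit area is $c=2/(3\sqrt\pi)\approx0.376126$.

**Lemma 3 (Fejes Tóth [10]; see [12]).** *Let $K$ be a convex polygon with at most six sides, $Q$ a set of $n\ge1$ points in the plane, and $\varphi$ a non-decreasing function. Then*
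$$\frac1{|K|}\int_K\varphi(\operatorname{dist}(x,Q))\,dx\ \ge\ \mathbb E\,\varphi\big(H\sqrt{|K|/n}\big).$$

**Definition 3 (Scale Function).** A *scale function* is a bounded measurable $R:\Omega\to(0,\infty)$ with $\int_\Omega R^{-2}\,dx\le1$. Writing $R$ also for $R(X)$, we put
$$\Phi(\nu,f)=\inf_R\|R\|_\nu,\qquad\Psi(\nu,f)=\inf_R\|RH\|_\nu,\qquad\Gamma(\nu,f)=\frac{\Psi(\nu,f)}{\Phi(\nu,f)}.$$

A scale function describes a layout in which a center near $x$ serves an area $R(x)^2/p$. Jensen's inequality gives $\int_\Omega R\ge|\Omega|^{3/2}$, so $\Phi>0$. By Lemma 1(a,b),
$$h_1T_\alpha(R)\le T_\alpha(RH)\le h_0T_\alpha(R),\qquad\text{and hence}\qquad h_1\le\Gamma\le h_0.\tag{4}$$

The next two proofs use the same grid. Given $\eta\in(0,1)$, consider the dyadic squares of side $s$ that meet $\Omega$. Call a square *good* if its closure lies in $\Omega$ and $\sup f\le(1+\eta)\inf f$ on that closure, and *bad* otherwise. The extension of $f$ by zero is Riemann integrable. We can therefore fix $s$ so that the bad squares have total area at most $\eta^3$.

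Let $X'$ be obtained from $X$ by resampling uniformly within its square whenever that square is good. The densities of $X$ and $X'$ are within a factor $1+\eta$. By Lemma 1(c), exchanging $X$ and $X'$ changes $T_\alpha(g(X))$ and $T_\alpha(g(X)H)$ by at most that factor, for any bounded $g\ge0$.

### 4.2. Lower Bounds

**Proposition 4.** *We have $\liminf\sqrt p\,\mathrm{IP}\ge\Psi$, $\ \liminf\sqrt p\,\mathrm B_1\ge h_1\Phi$ and $\liminf\sqrt p\,\mathrm{LP}\ge c\,\Phi$.*

*Proof.* In each case an optimal solution gives a measure $y$ of mass $p$ on $P$ and a 1-Lipschitz function $g$.

- For $\mathrm{IP}$, $y$ is the counting measure of $Q$ and $g(x)=\operatorname{dist}(x,Q)$.
- For $\mathrm B_1$, the set $Q$ is random, and $y$ and $g$ are the expectations of these two objects.
- For $\mathrm{LP}$, $y$ is the location vector and $g(x)=\min\{\sum_jz_j|x-a_j|:0\le z\le y,\ \sum_jz_j=1\}$.

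In each case the optimal value is at least $\mathrm{OM}_\lambda(g(P))$.

Fix $\eta$ and the grid. Pass to a subsequence along which the lower limit is attained and $y(K)/p\to q_K$ for every good square $K$. Define a step function $R$ by $R_K^{-2}=q_K/s^2+\eta$ on good squares and $R=\eta$ on bad ones. Since $\sum_Kq_K\le1$,
$$\int_\Omega R^{-2}\le1+\eta|\Omega|+\eta.\tag{5}$$

For each good $K$ choose a set $W_K\subset\partial K$ of $O(p^{3/4})$ points such that all of $\partial K$ is within $p^{-3/4}$ of $W_K$. If $x\in K$ and $w\notin K$, the segment from $x$ to $w$ meets $\partial K$. Thus $\operatorname{dist}(x,W_K)\le|x-w|+p^{-3/4}$, and replacing the centers outside $K$ by $W_K$ costs a user in $K$ at most $p^{-3/4}$. For large $m$,
$$n_K:=y(K)+|W_K|\le p\,s^2/R_K^2.$$
Put $\tilde g=\sqrt p\,(g+p^{-3/4})$, and let $X_K$ be uniform on $K$.

For $\mathrm{IP}$, apply Lemma 3 to $(Q\cap K)\cup W_K$, with $\varphi$ the indicator of a half-line. It shows that $\tilde g(X_K)$ stochastically dominates $R_KH$.

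For $\mathrm B_1$, apply Lemma 3 with $\varphi(t)=t$ to each realization of $Q$. Convexity of $n\mapsto n^{-1/2}$ then gives $\mathbb E\,\tilde g(X_K)\ge\sqrt p\,h_1s\,n_K^{-1/2}\ge h_1R_K$.

For $\mathrm{LP}$, let $y'$ be the restriction of $y$ to $K$ plus the counting measure of $W_K$. For $x\in K$, move any allocation outside $K$ to the nearest point of $W_K$. This gives a probability measure $z\le y'$ such that, for every $r>0$,
$$g(x)+p^{-3/4}\ge\int|x-w|\,dz(w)\ge r-\int(r-|x-w|)_+\,dy'(w).$$
The average of the right side over $x\in K$ is at least $r-n_K\pi r^3/(3s^2)$. Taking $r=R_K/\sqrt{\pi p}$ yields $\mathbb E\,\tilde g(X_K)\ge cR_K$.

Let $Z$ be $RH$, $h_1R$ or $cR$ in the three cases. On bad squares $Z\le\eta$. We use stochastic domination in the first case, and Lemma 1(b), conditioning on the square, in the other two. This gives $T_\alpha(Z)\le T_\alpha(\tilde g(X'))+\eta$. Passing from $X'$ to $X$ and then to $P$ by Lemma 2(b), we get, for large $m$ and all $\alpha$,
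$$T_\alpha(Z)\le(1+\eta)^2\sqrt p\;T_\alpha(g(P))+4\eta.$$
Integrate against $\nu_\lambda$ and use (3). By (5), $(1+\eta|\Omega|+\eta)^{1/2}R$ is a scale function. Letting $\eta\to0$ proves the three bounds. ∎

### 4.3. Upper Bounds

**Proposition 5.** *For each $\varepsilon>0$ there is $C=C(f,\nu,\varepsilon)$ such that, for all large $m$, we have $\sqrt p\,\mathrm{LP}\le c\,\Phi+\varepsilon$, $\ \sqrt p\,\mathrm{IP}\le\Psi+\varepsilon$ and, for every $S\ge1$,*
$$\sqrt p\,\mathrm B_S\le h_1\Phi+\varepsilon+C\int\min\Big\{1,\sqrt{\frac{\ln S}{\alpha p}}\Big\}\,d\nu_\lambda(\alpha).\tag{6}$$

*Proof.* Fix a scale function $R_0$, then $\eta$ and the grid. The constants in $O(\eta)$ depend only on $f$ and $R_0$, and all estimates are for large $m$.

*Step 1: discretization.* Let $\bar R$ be the Lebesgue average of $R_0$ on each good square, and $\eta$ on each bad square. Put $R=(1+\eta)^2\bar R$, and let $D$ be the union of all the squares. Jensen's inequality gives $\int_D\bar R^{-2}\le1+\eta$, so
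$$\int_DR^{-2}\le(1+\eta)^{-3}.\tag{7}$$
Apply Lemma 1(b) to $X'$, conditioning on its square and on $H$. Together with Lemmas 1(c) and 2(d), this gives, uniformly in $\alpha$,
$$T_\alpha(RH)\le T_\alpha(R_0H)+O(\eta),\qquad T_\alpha(R(P))\le T_\alpha(R_0)+O(\eta).\tag{8}$$

For a square $K$ and $w\in\mathbb R^2$, take a point of $\overline K\cap\Omega$ nearest to $w$, and let $\psi_K(w)$ be a point of $P$ nearest to that point. Ties are broken lexicographically. For $x\in K\cap\Omega$, Lemma 2(a) gives
$$|x-\psi_K(w)|\le\begin{cases}|x-w|+\eta/\sqrt p&\text{if $K$ is good, by convexity,}\\ 2|x-w|+\eta/\sqrt p&\text{if $K$ is bad.}\end{cases}\tag{9}$$
The factor $2$ will cost only $O(\eta)$, because $R\le4\eta$ on bad squares.

*Step 2: the relaxation.* Put $r_K=R_K/\sqrt{\pi p}$, and let $y_K$ be the measure with density $p/R_K^2$ on the $r_K$-neighborhood of $K$. By (7), these measures have total mass at most $p$.

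Allocate each $a_i\in K$ to the restriction of $y_K$ to the disc of radius $r_K$ about $a_i$. This restriction has mass one and mean distance $cR_K/\sqrt p$. Push $y_K$ and these allocations forward by $\psi_K$, and sum the location measures over $K$. Truncate the resulting $y_j$ at $1$, and then increase them within $[0,1]$ until they sum to $p$.

We obtain a point of $\mathcal P$ with $\sqrt p\sum_jd_{ij}z_{ij}\le cR(a_i)+O(\eta)$, by (9). By (8) and (3),
$$\sqrt p\,\mathrm{LP}\le c\|R_0\|_\nu+O(\eta).$$

*Step 3: independent honeycombs.* Put $M=\max\{1,4\max R/\eta\}$. Cut each square into congruent square *blocks* of side between $M/\sqrt p$ and $2M/\sqrt p$. Independently for each block $A\subset K$, let $U_A$ be a uniformly random translate of the regular hexagonal tiling with cell area $R_K^2/p$.

The hexagons have diameter less than $2R_K/\sqrt p$. Those meeting $A$ therefore have total area at most $(1+\eta)^2|A|$. By (7), their number, summed over all blocks, is at most $p$. Map their centers to $P$ by $\psi_K$, and complete the result to a $p$-set $Q$ by a fixed rule.

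For $x\in A$, let $\rho(x)$ be $\sqrt p$ times the distance from $x$ to the nearest center of $U_A$. Then $\rho(x)$ depends only on $U_A$, and
$$0\le\rho(x)\le R(x),\qquad\mathbb E\rho(x)=h_1R(x),\qquad\sqrt p\operatorname{dist}(x,Q)\le\rho(x)+O(\eta)\quad(x\in\Omega).\tag{10}$$

Fix any realization of the tilings. Summing over the hexagons that meet a block $A\subset K$ gives
$$|\{x\in A:\rho(x)>t\}|\le(1+\eta)^2|A|\;\mathbb P(R_KH>t).$$
Hence $\mathbb P(\rho(X)>t,\ X\text{ in a good square})\le(1+\eta)^3\,\mathbb P(RH>t)$. Lemma 1(c) now gives $T_\alpha(\rho(X))\le T_\alpha(RH)+O(\eta)$. Apply Lemma 2(b) to $\operatorname{dist}(\cdot,Q)$ and use (10), (8) and (3):
$$\sqrt p\,\mathrm{IP}\le\|R_0H\|_\nu+O(\eta).$$

*Step 4: conditioning on a class.* In this step $P$ is fixed and only the tilings are random. Given a partition of the $p$-sets into at most $S$ classes, choose a class $\mathcal Q$ such that the event $E=\{Q\in\mathcal Q\}$ has probability at least $1/S$.

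The law of $(U_A)_A$ given $E$ has relative entropy $\ln(1/\mathbb P(E))\le\ln S$ with respect to its unconditional law. The latter is a product measure, so the relative entropies of the marginals sum to at most $\ln S$. Let $\Delta_A$ be the total variation distance between the conditional and unconditional laws of $U_A$. Pinsker's inequality gives
$$2\sum_A\Delta_A^2\le\ln S.$$

Put $e_i=\Delta_A$ for $a_i\in A$. By Lemma 2(c), a block contains at most $4C_0M^2m/p$ points. Thus $\frac1m\sum_ie_i^2\le2C_0M^2(\ln S)/p$, and Lemma 1(a) yields
$$T_\alpha(e)\le\min\Big\{1,\ M\sqrt{\frac{2C_0\ln S}{\alpha p}}\Big\}.$$
The vector $\bar x=\mathbb E[d(Q)\mid E]$ lies in $\operatorname{conv}\{d(Q):Q\in\mathcal Q\}$. By (10),
$$\sqrt p\,\bar x_i\le h_1R(a_i)+(\max R)\,e_i+O(\eta).$$
By sublinearity, (8) and (3), $\sqrt p\,\mathrm B_S$ is at most $h_1\|R_0\|_\nu+O(\eta)$ plus a constant times the integral in (6). That constant depends only on $f$, $R_0$ and $\eta$.

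Finally, choose $R_0$ nearly optimal for $\Phi$ in Steps 2 and 4, and nearly optimal for $\Psi$ in the bound on $\mathrm{IP}$. Then choose $\eta$ small. ∎

### 4.4. The Limiting Gap

**Theorem 6.** *Let $f$ be admissible, $p\to\infty$ and $p\log m=o(m)$. Almost surely, along every sequence of nonnegative non-increasing weights with $\nu_\lambda\to\nu$,*
$$\sqrt p\,\mathrm{LP}\to c\,\Phi(\nu,f),\qquad\sqrt p\,\mathrm B_1\to h_1\Phi(\nu,f),\qquad\sqrt p\,\mathrm{IP}\to\Psi(\nu,f),$$
*and therefore*
$$\mathrm{GAP}\to1-\frac{c}{\Gamma(\nu,f)}.$$
*Moreover, almost surely,*
$$\liminf_m\inf_\lambda\mathrm{GAP}\ge1-\frac c{h_1}\approx0.00284,\qquad\limsup_m\sup_\lambda\mathrm{GAP}\le1-\frac c{h_0}\approx0.3937.$$
*In particular, for large $m$ no such weight vector is recovered.*

*Proof.* The limits follow from Propositions 4 and 5, with $S=1$ in (6). If one of the last two inequalities failed, we could take a violating sequence of weights and a subsequence along which $\nu_\lambda$ converges. This would contradict (4). ∎

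The ratio $\mathrm{IP}/\mathrm{LP}$ thus splits in the limit into two factors. The factor $h_1/c\approx1.00285$ is the one found in [1] for the $p$-median, and it is exactly what valid inequalities in $(y,z)$ remove. The factor $\Gamma/h_1$ is due to sorting. We now show that it equals one only when the limit of the weights is the median.

**Proposition 7.** *If $\nu\ne\delta_1$, then $\Gamma(\nu,f)>h_1$.*

*Proof.* Choose $\beta\in(0,1)$ with $\nu([0,1-\beta])\ge2\beta$. Let $R$ be any scale function with $\|RH\|_\nu\le\Psi+1$, and put $N=(\Psi+1)/(h_1\beta)$. By (4) and Markov's inequality, the set of $\alpha\le1-\beta$ with $T_\alpha(R)\le N$ has $\nu$-measure at least $\beta$. We claim that on this set
$$T_\alpha(RH)\ge h_1T_\alpha(R)+\kappa,$$
with $\kappa>0$ independent of $R$ and $\alpha$. Together with (4), this gives $\Psi\ge h_1\Phi+\beta\kappa$.

For $\alpha=0$ the difference is $(h_0-h_1)T_0(R)\ge(h_0-h_1)|\Omega|^{1/2}$.

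Let $\alpha>0$, and define $r$ by $f_{\max}r^2=\beta/2$. Since $\int_\Omega R^{-2}\le1$, we have $\mathbb P(R\le r)\le\beta/2$. Let $E$ be an event of probability $\alpha$, determined by $X$, on which $R$ is largest. Then $\mathbb E[RH;E]=\alpha h_1T_\alpha(R)$. Moreover $\mathbb P(E\cap\{R\le2N\})\ge\alpha/2$ and $\mathbb P(\{R>r\}\setminus E)\ge\beta/2$.

Put $\tau=rh_1/(4N)$ and $\kappa'=\frac12\min\{\mathbb P(H\le\tau),\,\beta\,\mathbb P(H\ge h_1)\}>0$. By independence, the events
$$E\cap\{R\le2N,\ H\le\tau\}\qquad\text{and}\qquad\{R>r,\ H\ge h_1\}\setminus E$$
each have probability at least $\kappa'\alpha$. On the first, $RH\le rh_1/2$, and on the second, $RH\ge rh_1$. Remove from $E$ a part of the first of probability $\kappa'\alpha$, and add a part of the second of the same probability. The first formula in (2) gives $T_\alpha(RH)\ge h_1T_\alpha(R)+\kappa'rh_1/2$. ∎

### 4.5. The Size of Branch-and-Cut Trees

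**Theorem 8.** *Under the hypotheses of Theorem 6, the following hold almost surely for trees in the sense of Definition 1.*

1. *Suppose that $\nu(\{0\})=0$ and $\nu\ne\delta_1$. Then $h_1/\Gamma<1$, and for each fixed $\xi\in(h_1/\Gamma,1)$ the least number of leaves needed to certify $\xi\cdot\mathrm{IP}$ is $2^{\Theta(p)}$.*
2. *For the $k$-sum problem with $k/m$ convergent, and each $\varepsilon>0$, there is $\kappa>0$ such that, for large $m$, no tree with at most $\exp(\kappa pk/m)$ leaves certifies more than $(1+\varepsilon)\mathrm B_1$.*

*Proof.* In case 1, Proposition 7 gives $h_1/\Gamma<1$. Choose $\varepsilon$ with $h_1\Phi+2\varepsilon<\xi\Psi$. If $S\le e^{\kappa p}$, the integral in (6) is at most $\int\min\{1,\sqrt{\kappa/\alpha}\}\,d\nu_\lambda$. This integrand extends continuously to $[0,1]$, so the bound converges to its integral against $\nu$. That limit tends to $\nu(\{0\})=0$ as $\kappa\to0$. Hence, for small $\kappa$ and large $m$, we have $\sqrt p\,\mathrm B_S\le h_1\Phi+2\varepsilon$, and so $\mathrm B_S<\xi\cdot\mathrm{IP}$.

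For the upper bound, choose $\varepsilon<(1-\xi)\Psi$ and partition $\Omega$ into $O(p)$ cells of diameter at most $\varepsilon/\sqrt p$. For each cell $V$, branch on whether $\sum_{a_j\in V}y_j$ is zero or at least one. This gives $2^{O(p)}$ leaves.

In a nonempty leaf, at most $p$ cells are of the second kind. Choose a point of $P$ in each of them and complete these points to a $p$-set $Q$. Every point of the leaf satisfies $\sum_jd_{ij}z_{ij}\ge\operatorname{dist}(a_i,Q)-\varepsilon/\sqrt p$ for all $i$. The tree thus certifies at least $\mathrm{IP}-\varepsilon/\sqrt p$, which exceeds $\xi\cdot\mathrm{IP}$ for large $m$.

In case 2 we have $\nu_\lambda=\delta_{k/m}$, so the integral in (6) is at most $\sqrt\kappa$. The claim follows from (6) and the limit of $\sqrt p\,\mathrm B_1$. ∎

**Remark 1 (The Two Extremes).** Both hypotheses in case 1 have a purpose. For the $p$-median the objective is linear, so $\mathrm B_1=\mathrm{IP}$. For the $p$-center, grouping the sets $Q$ by a farthest user gives $\mathrm B_m=\mathrm{IP}$. When all valid inequalities are free, the exponential lower bound is therefore caused by the intermediate weights.

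## 5. On Some Special Problems

The $k$-sum has $\nu_\lambda=\delta_{k/m}$. The centdian, with weights proportional to $(1,\gamma,\dots,\gamma)$, has mass $(1-\gamma)/(1-\gamma+\gamma m)$ at $1/m$ and the rest at $1$. If $\gamma m\to\zeta\in[0,\infty]$, its limit is
$$\nu_w=w\,\delta_0+(1-w)\,\delta_1,\qquad w=\frac1{1+\zeta}.$$
Its transition from center to median thus occurs when $\gamma$ has order $1/m$. Since the limiting gap increases with $\Gamma$, we state the results in terms of $\Gamma$.

**Theorem 9.** *Let $f$ be admissible.*

1. *$\Gamma(\delta_1,f)=h_1$.*
2. *$\Gamma(\delta_0,f)=h_0$. Thus the $p$-center, and every $k$-sum with $k=o(m)$, has limiting gap $1-(2/(\sqrt3\,\pi))^{1/2}\approx39.37\%$.*
3. *If $f$ is uniform, then $\Gamma(\nu,f)=\int h\,d\nu$. In particular, moving mass of $\nu$ toward $1$ never increases the gap.*
4. *The map $w\mapsto\Gamma(\nu_w,f)$ is non-decreasing on $[0,1]$.*

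*Proof.* Items 1 and 2 follow from $T_1(RH)=h_1T_1(R)$ and $T_0(RH)=h_0T_0(R)$.

For uniform $f$ we have $\mathbb ER\ge|\Omega|^{1/2}$. Lemma 1(b) gives $T_\alpha(R)\ge\mathbb ER$ and $T_\alpha(RH)\ge h(\alpha)\,\mathbb ER$. The constant scale function $|\Omega|^{1/2}$ attains all these bounds, which proves item 3.

For item 4, put $\phi(t)=\ln\inf_R\{e^tT_0(R)+\mathbb ER\}$. We use the standard convexity argument of geometric programming. If $R$ and $R'$ are scale functions, then so is $\sqrt{RR'}$, by Cauchy–Schwarz. The same inequality gives
$$e^{(t+t')/2}\,T_0(\sqrt{RR'})+\mathbb E\sqrt{RR'}\le\big(e^tT_0(R)+\mathbb ER\big)^{1/2}\big(e^{t'}T_0(R')+\mathbb ER'\big)^{1/2}.$$
Thus $\phi$ is midpoint convex. It is also monotone, hence convex. For $0<w<1$ and $e^t=w/(1-w)$,
$$\ln\Gamma(\nu_w,f)=\ln h_1+\phi\big(t+\ln(h_0/h_1)\big)-\phi(t),$$
which is non-decreasing in $t$. The endpoints are covered by items 1 and 2 and (4). ∎

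For $\alpha\ge1-\pi/\sqrt{12}$, the central disc of area $1-\alpha$ lies inside the unit hexagon. In this range $h(\alpha)=\big(h_1-c(1-\alpha)^{3/2}\big)/\alpha$, which gives the values in Table 1.

| Problem | $\nu$ | Limiting gap |
|---|---|---|
| $p$-median | $\delta_1$ | $0.28\%$ |
| $k$-sum, $k/m\to3/4$ | $\delta_{3/4}$ | $14.6\%$ |
| $k$-sum, $k/m\to1/2$ | $\delta_{1/2}$ | $23.0\%$ |
| $k$-sum, $k/m\to1/4$ | $\delta_{1/4}$ | $29.2\%$ |
| centdian, $\gamma m\to1$ | $\nu_{1/2}$ | $24.6\%$ |
| $p$-center | $\delta_0$ | $39.4\%$ |

*Table 1. Limiting gaps for uniform demand.*

For example, with uniform demand and $k/m\to1/2$, the relaxation certifies about $77.0\%$ of the optimum. By Theorem 8, certifying $77.3\%$ already takes exponentially many leaves.

Items 3 and 4 confirm the conjecture of [3] in two cases. To refute it in general, consider a *clustered density*: one that is uniform on each of $L$ disjoint discs, with areas $r_\ell^2$ and masses $\mu_\ell$. By Jensen's inequality and Lemma 1(b), averaging $R$ over each disc increases neither $\int R^{-2}$ nor the objectives in Definition 3. We may therefore take $R$ to have a constant value $R_\ell$ on disc $\ell$, subject to
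$$\sum_{\ell=1}^Lr_\ell^2/R_\ell^2\le1.\tag{11}$$
In particular $R_\ell\ge r_\ell$. The positions of the discs play no role.

**Theorem 10.** *For every $L\ge2$ and $\varepsilon>0$ there are a clustered density $f$ with $L$ discs and numbers $0<\alpha_1<\beta_1<\dots<\alpha_L<\beta_L<1$ such that, for every $\ell$,*
$$\Gamma(\delta_{\alpha_\ell},f)>h_0-\varepsilon\qquad\text{and}\qquad\Gamma(\delta_{\beta_\ell},f)<h_1+\varepsilon.$$
*The discs may be placed arbitrarily far apart.*

*Proof.* For small $\tau>0$, take $r_\ell=\tau^\ell$ and $\mu_\ell$ proportional to $\tau^{-3\ell}$. Fix $\ell$ and put $\alpha=u\mu_\ell$ with $u\in[\tau,1]$. For $j>\ell$ we have $r_j\le\tau r_\ell$. For $j<\ell$ we have $r_j\mu_j/\alpha=r_\ell\tau^{2(\ell-j)}/u\le\tau r_\ell$. Hence
$$r_j\min\{1,\mu_j/\alpha\}\le\tau r_\ell\qquad(j\ne\ell).\tag{12}$$

Keeping only disc $\ell$ and using $R_\ell\ge r_\ell$ gives $\Phi(\delta_\alpha,f)\ge r_\ell$ and $\Psi(\delta_\alpha,f)\ge r_\ell\,h(u)$.

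For the reverse bounds, take $R_j=\tau^{-1/3}r_j$ for $j\ne\ell$ and $R_\ell=(1-L\tau^{2/3})^{-1/2}r_\ell$. This choice satisfies (11). The indicator of disc $j$ has upper-tail mean $\min\{1,\mu_j/\alpha\}$, and $H\le1$. Sublinearity and (12) therefore give
$$\Phi(\delta_\alpha,f)\le R_\ell+L\tau^{2/3}r_\ell,\qquad\Psi(\delta_\alpha,f)\le R_\ell\,h(u)+L\tau^{2/3}r_\ell.$$

It follows that $\Gamma(\delta_{u\mu_\ell},f)-h(u)\to0$ as $\tau\to0$, uniformly in $\ell$ and $u\in[\tau,1]$. Take $\alpha_\ell=\tau\mu_\ell$ and $\beta_\ell=\mu_\ell$. These numbers are ordered as required, because $\mu_\ell=\tau^3\mu_{\ell+1}$. Since $h(\tau)\to h_0$ and $h(1)=h_1$, a small enough $\tau$ completes the proof. ∎

Thus two discs suffice for the limiting gap to take values above $39\%$, below $0.3\%$, above $39\%$ and below $0.3\%$, in this order, as $k/m$ increases. By (4), no wider swing is possible.

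**Remark 2 (Discs of Equal Size).** Monotonicity already fails for two discs of unit area, with masses $\theta$ and $1-\theta$ and $\theta$ small.

At $\alpha=\theta$, (11) gives $\Phi\ge\sqrt2$. Choosing $t=h_0R_2$ in (2) gives $\Psi\le h_0R_2+\mathbb E(R_1H-h_0R_2)_+$. Take $R_1=\sqrt2(1+\varepsilon)$ and equality in (11). The bound becomes $\sqrt2h_0(1-\varepsilon)+o(\varepsilon)$, so $\Gamma(\delta_\theta,f)\le h_0-\kappa$ for an absolute constant $\kappa>0$.

At $\alpha=\sqrt\theta$ we have $\Psi\ge h(\sqrt\theta/(1-\theta))$. The choice $R_1=\theta^{-1/4}$ gives $\Phi\le(1-\sqrt\theta)^{-1/2}+\theta^{1/4}$. Hence $\Gamma(\delta_{\sqrt\theta},f)\to h_0$ as $\theta\to0$, although this problem is closer to the median.

## 6. LP Relaxations and Clusterability

The experiments in [3] use graph metrics and at most five centers, so they lie outside our regime. With many centers, separating the clusters has no effect on the limiting gap, as (11) shows. Contrasts in density do have an effect, and its direction depends on the weights. Let $I_\theta$ be a Bernoulli variable with mean $\theta$, independent of $H$.

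**Theorem 11.** *For every probability measure $\nu$ on $[0,1]$,*
$$\sup_{f\text{ admissible}}\Gamma(\nu,f)=\sup_{0<\theta\le1}\frac{\|I_\theta H\|_\nu}{\|I_\theta\|_\nu},\tag{13}$$
*and clustered densities with at most two discs approach this value. Moreover:*

1. *For the $k$-sum with $0<\alpha<1$, uniform densities maximize $\Gamma(\delta_\alpha,f)$. The infimum over $f$ is the median value $h_1$.*
2. *For the centdian with $0<w<1$, uniform densities minimize $\Gamma(\nu_w,f)$. The supremum over $f$ is the center value $h_0$.*

*Proof.* Denote the right side of (13) by $J$. Every scale function satisfies $R=\int_0^\infty\mathbf 1_{\{R>t\}}\,dt$. The first and third formulas in (2) give
$$\|RH\|_\nu\le\int_0^\infty\|\mathbf 1_{\{R>t\}}H\|_\nu\,dt\le J\int_0^\infty\|\mathbf 1_{\{R>t\}}\|_\nu\,dt=J\,\|R\|_\nu.$$
Thus $\Gamma\le J$.

For $\theta=1$, uniform densities attain the ratio in (13). For $\theta<1$, take two discs with areas $1$ and $\tau^4$ and masses $\theta$ and $1-\theta$. Every feasible choice in (11) has $R_1\ge1$, and the choice $R_1=(1-\tau^2)^{-1/2}$, $R_2=\tau$ is feasible. Hence, as $\tau\to0$,
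$$\Phi\to\|I_\theta\|_\nu\qquad\text{and}\qquad\Psi\to\|I_\theta H\|_\nu.$$
This proves (13), and it shows that each ratio on its right side is a limit of values of $\Gamma$.

For $\nu=\delta_\alpha$, the ratio equals $h(\min\{1,\alpha/\theta\})$. It is largest at $\theta=1$ and equals $h_1$ for $\theta\le\alpha$. With (4), this proves item 1.

For $\nu=\nu_w$, the ratio is
$$\frac{wh_0+(1-w)\theta h_1}{w+(1-w)\theta},$$
which tends to $h_0$ as $\theta\to0$. Finally, every scale function satisfies
$$\|RH\|_{\nu_w}-\big(wh_0+(1-w)h_1\big)\|R\|_{\nu_w}=w(1-w)(h_0-h_1)\big(T_0(R)-\mathbb ER\big)\ge0.$$
So $\Gamma(\nu_w,f)\ge wh_0+(1-w)h_1$, which is the uniform value by Theorem 9. ∎

## 7. Conclusion

For admissible planar densities, with $p\to\infty$ and $p\log m=o(m)$, non-recovery extends to all nonnegative non-increasing weights, and the limiting gap is $1-c/\Gamma$.

In this regime, each of the two favorable effects proposed in [3] holds for one of the two families and fails for the other. Approaching the median never increases the centdian gap, but it can raise the $k$-sum gap from under $0.3\%$ to over $39\%$. Non-uniform demand never increases the $k$-sum gap, but it can bring the centdian gap arbitrarily close to that of the $p$-center.

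Valid inequalities in the location–allocation variables leave the factor due to sorting unchanged. For $k$-sums with $k/m\to\alpha\in(0,1)$, so does any tree in those variables with $2^{o(p)}$ leaves.

**Future Research.** Theorem 8 does not restrict cuts or disjunctions that involve the sorting variables, so these are natural candidates for stronger formulations. We have not treated higher dimensions, where Lemma 3 is unavailable, or the range in which $p$ is comparable to $m$. We also do not know whether the $k$-sum gap is monotone for every log-concave admissible density.

## References

[1] S. Ahn, C. Cooper, G. Cornuéjols and A. Frieze. Probabilistic analysis of a relaxation for the $k$-median problem. *Math. Oper. Res.* 13 (1988), 1–31.

[2] P. Awasthi, A. S. Bandeira, M. Charikar, R. Krishnaswamy, S. Villar and R. Ward. Relax, no need to round: integrality of clustering formulations. *ITCS* (2015), 191–200.

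[3] V. Blanco, D. Laborda and M. Martínez-Antón. On the strength of linear relaxations in ordered optimization. arXiv:2510.09166 (2025).

[4] V. Blanco, J. Puerto and S. El Haj Ben Ali. Revisiting several problems and algorithms in continuous location with $\ell_\tau$ norms. *Comput. Optim. Appl.* 58 (2014).

[5] D. P. Bourne, B. Schmitzer and B. Wirth. Semi-discrete unbalanced optimal transport and quantization. arXiv:1808.01962 (2018).

[6] D. Chakrabarty and C. Swamy. Interpolating between $k$-median and $k$-center: approximation algorithms for ordered $k$-median. arXiv:1711.08715 (2017).

[7] A. Del Pia and M. Ma. $k$-median: exact recovery in the extended stochastic ball model. *Math. Program.* 200 (2023), 357–423.

[8] S. Dereich and C. Vormoor. The high resolution vector quantization problem with Orlicz norm distortion. arXiv:1010.4248 (2010).

[9] S. S. Dey and P. Shah. Lower bound on size of branch-and-bound trees for solving lot-sizing problem. arXiv:2112.03965 (2021).

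[10] L. Fejes Tóth. *Lagerungen in der Ebene, auf der Kugel und im Raum*, 2nd ed. Springer, 1972.

[11] S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Lecture Notes in Mathematics 1730, Springer, 2000.

[12] P. M. Gruber. A short analytic proof of Fejes Tóth's theorem on sums of moments. *Aequationes Math.* 58 (1999), 291–295.

[13] A. Marín, D. Ponce and J. Puerto. A fresh view on the discrete ordered median problem based on partial monotonicity. *European J. Oper. Res.* 286 (2020).

[14] W. Ogryczak and A. Tamir. Minimizing the sum of the $k$ largest functions in linear time. *Inform. Process. Lett.* 85 (2003), 117–122.

[15] C. H. Papadimitriou. Worst-case and probabilistic analysis of a geometric location problem. *SIAM J. Comput.* 10 (1981), 542–557.

[16] R. Raz. A parallel repetition theorem. *SIAM J. Comput.* 27 (1998), 763–803.

[17] R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *J. Banking Finance* 26 (2002), 1443–1471.

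[18] E. Zemel. Probabilistic analysis of geometric location problems. *Ann. Oper. Res.* 1 (1984).
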